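# Counting Solutions of Model RB by Search: Tight Lower Bounds and the Peak of the Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yin and Huang located the phase transition of #CSP($\ge d^{n/t}$) in Model RB and guessed that modified exact counters would also show a transition in running time. We answer this question for a broad class of search-based solvers. First, with high probability, every DNNF circuit that accepts only solutions accepts at most $e^{O(n\ln\ln n)}$ of them per gate. Counters such as Cachet therefore gain at most a factor $d^{o(n)}$ over a list of the solutions. Second, we find the exact exponent of the cost of proving an upper bound on the count by branching, decomposition, caching and dropping constraints, without clause learning. Under the parameter conditions of Yin and Huang, the optimal exponent of these solvers has a strict peak at the phase transition for every arity $k\ge2$ and integer $t\ge2$, except for $k=t=2$, where it has a plateau.

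## Introduction

The hardest random instances of NP-complete problems tend to lie near a phase transition (Cheeseman et al. 1991). For counting problems the picture is less clear. Bailey et al. (2002) ran a threshold version of the counting Davis-Putnam procedure on random formulas, and its cost did not always peak at the transition. Gao et al. (2011) and Gupta et al. (2020) studied the cost of compiling random formulas, also experimentally.

Model RB (Xu and Li 2000) is a natural place to seek a theorem, because its transitions are known exactly. Yin and Huang (2011) found the critical point of #CSP($\ge d^{n/t}$), which asks whether an instance with $n$ variables and domain size $d$ has at least $d^{n/t}$ solutions. They saw no transition in the CPU time of the exact counter Cachet (Sang et al. 2004), and guessed that a counter adapted to the threshold question would show one. Such a counter stops once it has established either a large enough lower bound or a small enough upper bound. We study how far each task can be sped up.

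Our first aim is the lower-bound task. The trace of a Cachet-type counter, with or without clause learning, is a circuit in decomposable negation normal form, or DNNF (Huang and Darwiche 2005, Beame et al. 2013). Exponential lower bounds for DNNF are known (Bova et al. 2016). The closest work is by Berkholz and Vinall-Smeeth (2025), who use random relations without large bicliques to prove bounds that are tight up to a constant factor in the exponent. For Model RB we obtain the exponent itself: representing any $Y$ solutions requires $Yd^{-o(n)}$ gates (Theorem 1).

Our second and main aim is the upper-bound task. For unsatisfiable instances, Xu and Li (2006) proved exponential lower bounds for tree-like resolution. Capelli (2019) turned the traces of counters into proofs of exact counts, and derived lower bounds from circuit size. A threshold solver has more freedom, since it may leave subproblems unexplored, drop constraints, and forget assigned values to obtain more cache hits. We define a system with these abilities, but without clause learning, and determine its exact trade-off between cost and accuracy in the exponent (Theorems 2 and 3). Plain forward checking, cut off at a fixed depth, is optimal.

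The lower bounds hold for all fixed parameters of Model RB and use no complexity assumption. Under the conditions $\alpha>1/k$ and $k(1-p)\ge1$ of Yin and Huang, they yield a peak at the transition exactly when $(k,t)\ne(2,2)$.

## Preliminary

All parameters are fixed as $n\to\infty$, and "w.h.p." means with probability tending to 1.

**Definition 1** (*Model RB*) *Let $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$. An instance has $n$ variables with a domain $D$ of size $d=n^\alpha$, and $m=rn\ln n$ independent constraints. Each constraint has a uniformly random scope of $k$ variables and a uniformly random set of $qd^k$ allowed tuples, where $q=1-p$.*

Rounding does not affect our estimates. Put

$$\rho=\frac{r\ln(1/q)}{\alpha},\qquad \kappa=\frac{\ln d}{\ln(1/q)},$$

so that $q^m=d^{-\rho n}$, $q^\kappa=1/d$ and $m=\rho\kappa n$. The number $X$ of solutions has mean $d^{(1-\rho)n}$. We write the counting threshold as $d^{\theta n}$, so $\theta=1/t$ in #CSP($\ge d^{n/t}$). The following result (Xu and Li 2000; Theorem 3 of Yin and Huang 2011) is not needed for Theorems 1 and 2:

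$$\text{if }\alpha>1/k,\ kq\ge1\text{ and }\rho<1,\text{ then }X/E(X)\to1\text{ in probability.}\tag{1}$$

**Definition 2** (*Sound DNNF*) *An encoding gives each variable its own block of polynomially many bits and maps $D$ injectively to strings on this block. It is fixed before the instance is drawn. A DNNF is a circuit of binary AND and OR gates over literals in which the two inputs of each AND gate mention disjoint sets of bits. It is sound if each of its models encodes a solution.*

The direct, logarithmic and order encodings all qualify. Auxiliary bits can be projected away without enlarging a DNNF (Darwiche 2001).

**Definition 3** (*Derivation*) *A state consists of a set $V$ of variables still to be counted, sets $T_v\subseteq D$ for $v\in V$, and an assignment $\sigma$ to a set $K$ disjoint from $V$. The current domain $D_v$ consists of the values in $T_v$ that, together with $\sigma$, satisfy every constraint that contains $v$ and lies in $K\cup\{v\}$.*

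*A derivation is a finite tree of states. At the root, $V$ contains all variables and every $T_v$ equals $D$. Each node applies one of four rules.*

*1) Branch. Choose $v\in V$ and $a\in D_v$. One child moves $v$ to $K$ with value $a$, and the other deletes $a$ from $T_v$. The value of the node is the sum of their values.*

*2) Decompose. Split $V$ into any two nonempty parts, one for each child. The value is the product of their values.*

*3) Forget. Provided that $T_v=D$ for all $v\in V$, delete any variables from $K$. The value is that of the single child.*

*4) Stop. The node is a leaf of value $\prod_{v\in V}|D_v|$.*

*The signature of a state is $(V,(D_v)_{v\in V})$. The value of a derivation is the value of its root, and its cost is the number of distinct signatures in it.*

By induction, the value of a node is at least the number of assignments in $\prod T_v$ that, with $\sigma$, satisfy all constraints lying in $K\cup V$ and meeting $V$. The value of a derivation is thus an upper bound on $X$.

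Charging only for distinct signatures makes caching free: a run unfolds into a derivation by replaying the stored computation at each cache hit. Derivations therefore cover counting Davis-Putnam search on the direct encoding, with unit propagation, component caching and any branching heuristic, interrupted at any time. Through Forget they also cover dynamic programming over a tree decomposition of any subset of the constraints. They do not cover clause learning.

**Definition 4** (*Threshold solver*) *A threshold solver answers yes only when its run yields a sound DNNF with at least $d^{\theta n}$ models. It answers no only when its run yields a derivation of value less than $d^{\theta n}$. Its running time is at least the size or cost of this object, up to a factor polynomial in $n$.*

We now collect the properties of random instances that the proofs need.

**Lemma 1** *Fix $J$ and $\beta>0$. There is $\beta'>0$ such that the following hold w.h.p.*

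*(a) For every colouring of the variables with $J$ colours and every multiset of $k$ colours, the fraction of scopes with these colours is within $(\ln n)^{-1/3}$ of the fraction of all $k$-sets with these colours.*

*(b) Each variable lies in at most $\ln^2n$ constraints, and each pair of variables lies in at most two.*

*(c) If $|P|\le\beta'n$, at most $\beta|P|\ln n$ constraints contain two or more variables of $P$.*

*(d) Let $\xi=8\ln\ln n/(r\ln n)$. For any two sets of at least $\xi n$ variables, some constraint meets both.*

*Proof.* For (a), Hoeffding's inequality gives failure probability $e^{-\Omega(n\ln^{1/3}n)}$ for each of $O(J^n)$ choices. Part (b) follows from the Chernoff bound and from $n^2(mk^2/n^2)^3\to0$. For (c), a set of size $j$ fails with probability at most $(erk^2j/(\beta n))^{\beta j\ln n}$. This is at most $n^{-2j}$ for small $\beta'$, and there are at most $n^j$ such sets. Part (d) fails with probability at most $(e/\xi)^{2\xi n}e^{-\xi^2m/2}=o(1)$. □

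Let $c_v(B)$ be the number of constraints that contain $v$ and have all their other variables in $B$. By (a), uniformly over all sets $A$ and $B$,

$$\sum_{v\in A}c_v(B)\le m\Big(k\frac{|A|}{n}\Big(\frac{|B|}{n}\Big)^{k-1}+o(1)\Big).\tag{2}$$

Put $\eta=\ln^{-2}n$ and $L=\lceil\ln^6n\rceil$. Given an encoding, a *grid* in a constraint consists of a split of the bits of its scope into two sides, and $L$ distinct strings on each side, such that all $L^2$ combinations encode allowed tuples.

**Lemma 2** *The following hold w.h.p.*

*(a) Take any $j$ constraints containing $v$, where $dq^j\ge L^2$, and fix their other variables arbitrarily. At least $d(q(1-\eta))^j$ values of $v$ satisfy them all.*

*(b) Take any $j\le2$ constraints containing both $u$ and $v$, and fix their other variables arbitrarily. If $A,C\subseteq D$ have size at least $L$, then at least a fraction $(q(1-\eta))^j$ of $A\times C$ satisfies them all.*

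*(c) No constraint has a grid. In particular, fewer than $L$ assignments to $k-1$ variables of a constraint are compatible with all of $L$ given values of its last variable.*

*Proof.* Condition on scopes satisfying Lemma 1(b). A random relation allows less than a fraction $q(1-\eta)$ of $y$ given tuples with probability at most $e^{-2q^2\eta^2y}$ (Hoeffding 1963). In (b) it suffices, by averaging, to take $|A|=|C|=L$. Expose the $j$ relations one at a time. In both (a) and (b), $\Omega(L^2)$ candidates remain until the first failure, so each choice fails with probability $e^{-\Omega(\ln^8n)}$. There are only $e^{O(\ln^7n)}$ choices.

The strings $z_{ij}$ of a grid are distinct and satisfy $z_{ij}=z_{i1}\oplus z_{1j}\oplus z_{11}$. Whatever the split, they are determined by $2L-1$ tuples. Hence (c) fails with probability at most $md^{2kL}q^{L^2}=o(1)$. □

For a family $\mathcal B$ of sets of variables, called *bags*, let $S$ be their union and let $H_{\mathcal B}$ be the instance on $S$ formed by the constraints lying inside some bag. Let $e_{\mathcal B}(I)$ count its constraints inside $I$, and put $E_{\mathcal B}=d^{|S|}q^{e_{\mathcal B}(S)}$.

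**Lemma 3** *Fix $J$. W.h.p., for every family of at most $J$ bags and every $I\subseteq S$, the number of ordered pairs of solutions of $H_{\mathcal B}$ that agree exactly on $I$ is at most*

$$d^{o(n)}E_{\mathcal B}^2\,d^{-|I|}q^{-e_{\mathcal B}(I)}.$$

*Proof.* Two distinct tuples are both allowed with probability at most $q^2$. Given the scopes, the expected number of pairs is therefore at most $E_{\mathcal B}^2d^{-|I|}q^{-e_{\mathcal B}(I)}$. Apply Markov's inequality with the factor $e^{n\sqrt{\ln n}}$, and take a union bound over the $2^{O(n)}$ choices. □

## Lower Bounds for #CSP($\ge d^{n/t}$)

We begin with the answer yes. The proof combines the absence of bicliques, as in Berkholz and Vinall-Smeeth (2025), with the descent argument for thin sets of Gashkov and Sergeev (2012).

**Theorem 1** For all $k,\alpha,r,p$ and every encoding, w.h.p. every sound DNNF with $M$ gates has at most $Me^{O(n\ln\ln n)}$ models.

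*Proof.* Put $Q=L^nd^{\xi n}=e^{O(n\ln\ln n)}$. Split all the bits into two sides, and suppose that every string in a nonempty product $A\times B$ encodes a solution. We claim that

$$\min(|A|,|B|)\le Q.\tag{3}$$

Let $V_A$ be the set of variables on whose block $A$ has at least $L$ different restrictions, and define $V_B$ likewise. A constraint meeting both sets would have a grid. By Lemma 1(d), one of them, say $V_A$, has fewer than $\xi n$ elements. Since $A$ has at most $d$ restrictions on any block, $|A|\le Q$.

At a polynomial cost in size, we may assume that the circuit is smooth: the two inputs of each OR gate mention the same bits, and the output mentions all bits. For a gate $G$, let $A_G$ be its set of models on the bits it mentions. Let $B_G$ be the set of strings $b$ on the other bits such that $(a,b)$ encodes a solution for every $a\in A_G$.

We may assume that the circuit has more than $Q$ models. Each model $x$ has a proof tree, which contains both inputs of each of its AND gates and one satisfied input of each of its OR gates. For $G$ in this tree, the subtree at $G$ can be replaced by one for any other model of $G$. Hence $x\in A_G\times B_G$.

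Descend the proof tree for as long as some child has more than $Q$ models. We stop at a gate $G$ with $|A_G|>Q$, so $|B_G|\le Q$ by (3). The children of $G$ in the tree have at most $Q$ models each. Given $G$, this leaves at most $\max(2Q,Q^2)=Q^2$ possibilities for $x$ on the bits of $G$. Thus at most $Q^3$ models stop at any one gate. □

In particular, a threshold solver needs time $d^{(\theta-o(1))n}$ to answer yes, however far the instance lies below the threshold.

We turn to the answer no. Define

$$\varphi(s)=s-\rho s^k,\qquad g(s)=s^k+ks^{k-1}(1-s),$$

$$\mu(\rho,\theta)=\max\{\varphi(s):0\le s\le1,\ \rho g(s)\le1-\theta\}.$$

The first function gives the usual first-moment size of a level of the search tree (Williams and Hogg 1994): $sn$ variables have about $d^{\varphi(s)n}$ consistent assignments. The second is the fraction of constraints with at most one variable outside a set of size $sn$. It increases strictly from 0 to 1.

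**Theorem 2** Let $0\le\theta<1$ and $\gamma>0$. For all $k,\alpha,r,p$, w.h.p. every derivation of value at most $d^{\theta n}$ has cost at least $d^{(\mu(\rho,\theta)-\gamma)n}$.

We send a random walk through the derivation. If the derivation never remembers $sn$ values at once, it checks too few constraints and its value is too large. Otherwise the walk reaches too many different signatures. Random paths and bottlenecks are standard for regular resolution (Beck and Impagliazzo 2013, Atserias et al. 2018), and assigning endangered variables early is a closure argument in the style of Alekhnovich et al. (2005). The exact exponent comes from averaging over the forgotten values by means of Lemma 3.

*Proof.* Fix $0<s<1$ with $k\rho s^{k-1}<1$ and $\rho g(s)<1-\theta$. The supremum of $\varphi(s)$ over such $s$ is $\mu(\rho,\theta)$. Fix small $\varepsilon,\delta>0$ with

$$k\rho(s+3\varepsilon)^{k-1}\le1-4\delta.$$

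Constants in $O(\varepsilon)$ depend only on $k$ and $\rho$. Assume that Lemmas 1–3 hold with $J$ large and $\beta$ small enough. Take a derivation of value $U\le d^{\theta n}$ and cost $M$. It suffices to show that $M\ge d^{(\varphi(s)-O(\varepsilon))n}$.

Expand each Stop leaf, in a fixed order, by decomposing $V$ into singletons and branching on all their values. This preserves $U$ and multiplies $M$ by $O(nd)$. Now every leaf has $V=\emptyset$ or an empty current domain. An assignment $x\in D^n$ selects a child at each Branch node and both children at each Decompose node. Call $x$ *accepted* if it reaches only leaves with $V=\emptyset$. By induction on the tree, exactly $U$ assignments are accepted.

A node is a *bottleneck* if $|K|\ge sn$ and $|V|\ge\varepsilon n$.

**The walk.** The walk carries a set $W\supseteq K$, initially empty, and an assignment $x$ on $W$. This assignment extends $\sigma$, satisfies all constraints inside $W$, and has $x_v\in T_v$ for $v\in V\cap W$. To *commit* a variable is to give it a value and add it to $W$.

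Variables in $V\setminus W$ are *open*. For open $v$, let $C_v\subseteq D_v$ be the set of values in $T_v$ consistent with $x$, and put

$$c_v=c_v(W),\qquad N_v=\lfloor dq^{c_v}/\ln^3n\rfloor.$$

A *phase* of $v$ begins at the root, whenever $c_v$ increases, and at each purge (defined below). Let $C_v^*$ be the set $C_v$ at the start of the current phase.

A value $a\in C_v$ is *admissible* if it passes the following test for each open $u\ne v$. Consider the $j\le2$ constraints that contain $u$ and $v$ and have all their other variables in $W$. At least $(q(1-\eta))^j|C_u^*|$ values of $C_u^*$ must satisfy these constraints together with $a$ and $x$.

The walk moves as follows.

(1) At a bottleneck or a leaf, the current branch of the walk ends.

(2) At a Decompose node, it continues independently in both children, each with a copy of its data.

(3) At a Forget node, the forgotten variables stay in $W$. If $W$ now holds at least $\varepsilon n$ forgotten variables, they are all removed. We call this a *purge*.

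(4) At a Branch node for $(v,a)$ with $v\in W$, it follows $x_v$.

(5) At a Branch node with $v$ open, it refuses $a$ if $a$ is not admissible. If $a$ is the $i$-th admissible value offered to $v$ in this phase, it commits $v$ to $a$ with probability $1/(N_v-i+1)$, and refuses otherwise.

After a commitment in (5), and before moving on, the walk builds a set $P$. Starting from $P=\emptyset$, it repeatedly adds an open $u\notin P$ with $c_u(W\cup P)>(1-3\delta)\kappa$. The variables of $P$ are *forced*. A fixed rule orders them so that each shares at most $\delta\kappa$ constraints with its predecessors. In that order, each is committed to a uniformly random admissible value.

We check in (a) and (b) that these moves are always possible.

**(a)** *On each path only $o(n)$ variables are forced, $|W|\le(s+3\varepsilon)n$, the required order exists, and open variables always have $c_v\le(1-\delta)\kappa$.*

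The walk ends at bottlenecks, so $|K|\le(s+\varepsilon)n+1$ throughout. Besides $K$, the set $W$ holds only forced variables and fewer than $\varepsilon n$ forgotten ones. Thus $|W\cup P|\le(s+3\varepsilon)n$ for as long as at most $\varepsilon n/2$ variables have been forced on the path.

For a set $B$ of at most this size, let $A=\{u:c_u(B)>(1-3\delta)\kappa\}$. Inequality (2) gives

$$(1-3\delta)\kappa|A|\le(1-4\delta)\kappa|A|+o(m),$$

so $|A|=o(n)$. A path has at most $1/\varepsilon$ purges, and $W\cup P$ only grows between them. The number of forced variables therefore stays $o(n)$ and never reaches $\varepsilon n/2$.

By Lemma 1(c), at most $\delta\kappa|P'|/k$ constraints meet a subset $P'\subseteq P$ twice. Some member of $P'$ lies in at most $\delta\kappa$ of them. Placing it last and repeating gives the order. Between moves, every open variable has $c_v\le(1-3\delta)\kappa$. During a move, only forced variables can exceed this bound, and each gains at most $2+\delta\kappa$ before it is committed.

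**(b)** *Every open variable satisfies $|C_v^*|\ge d(q(1-2\eta))^{c_v}$ and has at least $N_v$ admissible values.*

We use induction along the path. By (a), the claimed bound implies $|C_v^*|\ge dq^{c_v}/2\ge d^\delta/2$. At the root and at a purge we have $T_v=D$, so the bound follows from Lemma 2(a).

By Lemma 2(b), each test rejects fewer than $L$ values. The variable $v$ has $O(\ln^2n)$ neighbours. Each has $O(\ln^2n)$ phases, and each phase gives at most three nontrivial tests, since committed values never change. Over the whole path, only $O(\ln^{10}n)$ values of $v$ ever fail a test.

Fewer than $N_v$ admissible values are refused in a phase. So during a phase $C_v$ loses at most $2N_v\le4|C_v^*|/\ln^3n$ values, and at least $N_v$ admissible values remain. If a commitment raises $c_v$ by $j\in\{1,2\}$, admissibility of the committed value leaves $v$ with at least

$$\big((q(1-\eta))^j-4/\ln^3n\big)|C_v^*|\ge(q(1-2\eta))^j|C_v^*|$$

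values. This proves (b). In particular, the walk never meets an empty current domain.

**Probability of a run.** From now on, $c_v$ and $N_v$ refer to the moment when $v$ is committed. A forced variable takes any given value with probability at most $1/N_v$. For a variable committed in (5), the probabilities of the refusals and the acceptance in its last phase multiply to $1/N_v$. Hence a given run, or a given history along one path, that commits the set $S$ has probability at most

$$\prod_{v\in S}\frac1{N_v}\le d^{o(n)}d^{-|S|}q^{-\sum_{v\in S}c_v}.\tag{4}$$

A refused value is deleted from $T_v$ and cannot be taken later. Consequently, the committed assignment determines the run. It also determines a history along one path, once the directions at Decompose nodes are given.

**Runs without a bottleneck.** Such a run commits every variable exactly once and produces an accepted assignment. We bound $\sum c_v$ by cutting the run into a bounded number of pieces.

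The *level* of a node is $\lfloor|V|/(\varepsilon n)\rfloor$. A *head* is the root, or a node of the run whose level is positive and smaller than that of its parent. Heads of equal level have disjoint sets $V$, so there are at most $\varepsilon^{-2}$ heads. Each node belongs to the piece of the nearest head at or above it. Number the pieces with ancestors first, and let $P_j$ be the set committed in piece $j$.

The nodes of a piece that share the level of its head form a path, along which $V$ loses fewer than $\varepsilon n$ variables. The last node of this path has at most two children in the run, and each is a head or has $|V|<\varepsilon n$. So all but $3\varepsilon n+1$ of the head's variables pass to later heads. Those that pass on can be committed in this piece only by being forced on that path. Thus $|P_j|\le4\varepsilon n$.

Let $y_j=\sum_{i<j}|P_i|/n$. Throughout piece $j$, the set $W$ lies in the union of $P_j$ and the set $W$ at the head. This union has size at most $(\min(y_j,s)+7\varepsilon)n$. Applying (2) to each piece gives

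$$\sum_vc_v\le m\int_0^1k\big(\min(y,s)+7\varepsilon\big)^{k-1}dy+o(m)\le(g(s)+O(\varepsilon))m.$$

By (4), the probability of meeting no bottleneck is at most $Ud^{-(1-\rho g(s)-O(\varepsilon))n}$. This is $o(1)$ for small $\varepsilon$, because $\theta<1-\rho g(s)$.

**Runs with a bottleneck.** For each variable $w$, the nodes of the run with $w\in V$ form a path. By the preceding bound, we can fix $w$ so that this path ends at a bottleneck with probability at least $1/(2n)$.

We first show that the signature of a reachable bottleneck nearly determines $\sigma$. Let $V_0=\{v\in V:|D_v|\ge L\}$. It contains all open variables, so $|V_0|\ge\varepsilon n/2$. Fix $K$, which has at most $2^n$ possibilities. Let $K_0$ consist of the variables of $K$ that lie in no constraint with one variable in $V_0$ and the rest in $K$. No scope has one variable in $V_0$ and the rest in $K_0$, so Lemma 1(a) gives $|K_0|=o(n)$.

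Each $u\in K\setminus K_0$ lies in a constraint where the $k-1$ values given by $\sigma$ are compatible with all of $D_v$, for some $v\in V_0$. By Lemma 2(c), this leaves fewer than $L$ possibilities for $\sigma(u)$. The set $\mathcal R$ of pairs $(K,\sigma)$ at reachable bottlenecks therefore satisfies

$$|\mathcal R|\le M2^nL^nd^{o(n)}=Md^{o(n)}.\tag{5}$$

Next we show that $\sigma$ is widely spread. Along the path, record $W$ just before each purge and at the end. This gives a sequence $\mathcal B$ of at most $1/\varepsilon+1$ bags, with union $S$. Call $(\mathcal B,K)$ the *type* of the path. There are $2^{O(n)}$ types.

Each variable stays in $W$ for one unbroken interval. A constraint therefore lies in a bag exactly when all its other variables are in $W$ as its last variable is committed. It follows that the committed assignment solves $H_{\mathcal B}$ and that $\sum_{v\in S}c_v=e_{\mathcal B}(S)$. Let $Z(\sigma)$ count the solutions of $H_{\mathcal B}$ that extend $\sigma$. By (4),

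$$\Pr[\text{the path has type }(\mathcal B,K)\text{ and ends with }\sigma]\le d^{o(n)}Z(\sigma)/E_{\mathcal B}.\tag{6}$$

Let $K\subseteq I\subseteq S$ and $y=|I|/n\ge s$. When the $i$-th variable of $I$ is committed, $W$ holds at most $\min(i-1,(s+3\varepsilon)n)$ earlier variables of $I$. Count the $k$-subsets of $I$ inside bags according to their last variable, and apply Lemma 1(a) with colours recording membership in $I$ and in the bags. We get

$$\frac{e_{\mathcal B}(I)}m\le\int_0^yk\min(z,s+3\varepsilon)^{k-1}dz+o(1)\le s^k+ks^{k-1}(y-s)+O(\varepsilon).$$

Since $k\rho s^{k-1}<1$, this gives $d^{-|I|}q^{-e_{\mathcal B}(I)}\le d^{-(\varphi(s)-O(\varepsilon))n}$. The sum $\sum_\sigma Z(\sigma)^2$ counts the pairs of solutions that agree on $K$. Summing Lemma 3 over all $I\supseteq K$ yields

$$\sum_\sigma\big(Z(\sigma)/E_{\mathcal B}\big)^2\le d^{-(\varphi(s)-O(\varepsilon))n}.\tag{7}$$

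Finally, sum (6) over $\mathcal R$ using the Cauchy–Schwarz inequality, and then over all types. By (5) and (7),

$$\frac1{2n}\le d^{o(n)}\Big(Md^{-(\varphi(s)-O(\varepsilon))n}\Big)^{1/2}.$$

Hence $M\ge d^{(\varphi(s)-O(\varepsilon))n}$. □

## On the Running Time of Threshold Solvers

We now compare the lower bounds with algorithms. Put

$$\Gamma(\rho)=\max_{0\le s\le1}\varphi(s)=\begin{cases}1-\rho,&\rho\le1/k,\\(1-1/k)(k\rho)^{-1/(k-1)},&\rho\ge1/k,\end{cases}$$

and $\lambda(\rho,\theta)=\theta+\Gamma(\rho)-(1-\rho)$.

**Theorem 3** Let $0<\theta<1$ and $\gamma>0$.

(a) If $\rho>1-\theta$, a deterministic algorithm w.h.p. builds a derivation of value less than $d^{\theta n}$ in time $d^{(\mu(\rho,\theta)+\gamma)n}$.

(b) If $\rho<1-\theta$, $\alpha>1/k$ and $kq\ge1$, a randomized algorithm w.h.p. lists at least $d^{\theta n}$ solutions in time $d^{(\lambda(\rho,\theta)+\gamma)n}$.

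*Proof.* Apply Lemma 3 with a single bag and $I=S$, together with Lemma 1(a). W.h.p., for every $j$, the first $j$ variables have at most $d^{(\varphi(j/n)+o(1))n}$ consistent assignments.

(a) Choose $s<1$ slightly above the solution of $\rho g(s)=1-\theta$. Branch through all consistent assignments to the first $\lceil sn\rceil$ variables, and then apply Stop. The time is as claimed, by continuity of $\varphi$. The value counts the assignments satisfying all constraints with at most one variable outside this prefix. Given the scopes, its mean is $d^{(1-\rho g(s)+o(1))n}=o(d^{\theta n})$, and Markov's inequality applies.

(b) For small $\varepsilon>0$, let $s_1$ be the least positive solution of $\varphi(s_1)=1-\rho-\theta-\varepsilon$. Since $\varphi$ is concave and $\varphi(1)>\varphi(s_1)$, it increases on $[0,s_1]$ and stays at least $\varphi(s_1)$ on $[s_1,1]$.

In one round, keep each value of the $i$-th variable independently with probability $\pi_i$, where $\pi_i=d^{-\varphi'(i/n)}$ for $i\le s_1n$ and $\pi_i=1$ otherwise. Then list the surviving solutions by backtracking in the natural order. We have

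$$\prod_{i\le j}\pi_i=d^{-(\varphi(\min(j/n,s_1))+o(1))n},$$

so the expected time of a round is at most $d^{(\Gamma(\rho)-\varphi(s_1)+o(1))n}=d^{(\lambda(\rho,\theta)+\varepsilon+o(1))n}$.

Fix a typical instance, let $Y$ count the surviving solutions, and put $\pi=\prod_i\pi_i$. By (1), $E(Y)=\pi X=d^{(\theta+\varepsilon+o(1))n}$. A pair of solutions agreeing exactly on $I$ survives with probability $\pi^2/\prod_{i\in I}\pi_i$. Since $\pi_i$ is nondecreasing, this is at most $\pi^2d^{(\varphi(|I|/n)+o(1))n}$. By Lemma 3 and (1), there are at most $X^2d^{-(\varphi(|I|/n)-o(1))n}$ such pairs. Therefore $E(Y^2)\le d^{o(n)}E(Y)^2$.

By the Paley–Zygmund inequality, a round finds at least $d^{\theta n}$ solutions with probability $d^{-o(n)}$. Repeating until this happens multiplies the expected time by $d^{o(n)}$. Markov's inequality completes the proof. □

A list of solutions is a sound DNNF, so both algorithms are threshold solvers. Let $\tau(\rho)$ be the infimum of all $f$ such that some threshold solver answers w.h.p. within time $d^{fn}$.

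**Corollary 1** Fix integers $k,t\ge2$, and let $\theta=1/t$, $\alpha>1/k$ and $kq\ge1$. Let $r$ vary, and put $\rho_{cr}=1-1/t$.

(a) For $\rho>\rho_{cr}$, $\tau(\rho)=\mu(\rho,1/t)$. This is strictly decreasing in $\rho$, and as $\rho\downarrow\rho_{cr}$ it tends to

$$\tau^*=\Big(1-\frac1k\Big)\Big(k-\frac kt\Big)^{-1/(k-1)}.$$

(b) For $\rho<\rho_{cr}$, $1/t\le\tau(\rho)\le\lambda(\rho,1/t)$. The two bounds coincide when $\rho\le1/k$.

(c) If $(k,t)\ne(2,2)$, then $\tau(\rho)<\tau^*$ for every $\rho\ne\rho_{cr}$. If $k=t=2$, then $\tau(\rho)=\tau^*=1/2$ for every $\rho<\rho_{cr}$.

*Proof.* W.h.p. the answer is no above $\rho_{cr}$, by Markov's inequality, and yes below it, by (1). The bounds on $\tau$ then follow from Theorems 1–3.

As $\rho$ grows, the interval defining $\mu$ shrinks and $\varphi(s)$ decreases at every $s>0$. As $\rho\downarrow\rho_{cr}$, the interval tends to $[0,1]$, so $\mu\to\Gamma(\rho_{cr})=\tau^*$.

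The function $\Gamma(\rho)+\rho$ equals 1 for $\rho\le1/k$ and increases strictly afterwards. Also $\lambda(\rho_{cr},1/t)=\tau^*$. Part (c) follows, because $\rho_{cr}>1/k$ unless $k=t=2$. □

For example, take $k=2$ and $t=3$. The optimal exponent is $1/3$ for $\rho\le1/2$. Just above the transition at $\rho=2/3$ it is close to $3/8$, and it then falls as $1/(4\rho)$ up to $\rho=3/4$. Beyond that point it is smaller than $1/(4\rho)$.

The same theorems apply to counters that ignore the threshold. For $\rho\le1$, let $\theta\downarrow1-\rho$ in Theorem 2, and for $\rho>1$ take $\theta=0$. In both cases a derivation of the exact count costs at least $d^{(\Gamma(\rho)-o(1))n}$, which plain backtracking attains. Since $\Gamma$ is strictly decreasing, exact counting by derivations has no peak. This is consistent with the experiments of Yin and Huang. Those experiments used $k=t=2$, the one case in which an optimal threshold solver has no peak in the exponent either.

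These bounds do not apply to all algorithms. For $k=2$, Williams (2005) counts solutions exactly in time $d^{(\omega/3+o(1))n}$, where $\omega<2.38$ is the exponent of matrix multiplication. Under the conditions of (1), Theorem 1 shows that for $\rho<0.2$ this is w.h.p. exponentially faster than every exact counter whose trace is a DNNF.

## Conclusion

For Model RB, a sound DNNF is no more than a factor $d^{o(n)}$ smaller than a list of its models. For upper bounds on the count, branching, decomposition, caching and relaxation together have the same exponent as truncated forward checking. For solvers built from these two kinds of certificate, and under the conditions of Yin and Huang, the running time peaks at the counting transition unless $k=t=2$.

Two questions remain open. The first is whether clause learning, which Theorem 1 allows, can lower the exponent in Theorem 2. The second is the exact exponent for $1/k<\rho<1-1/t$, where a certificate of size $d^{n/t+o(n)}$ exists but our algorithm needs longer to find one.
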